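# Hidden concavity in stable robust duality

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider convex problems whose uncertain coefficients come from a given family of continuous functions of finitely many parameters. Each parameter ranges over a compact space with no linear structure and may be shared by several coefficients. We prove that stable duality passes from the single scenarios to the robust problem, for all problems built from the family, exactly when the family is concave in a hidden way: after a reduction of the parameter values that decreases no coefficient, any two values can be joined by a curve so that all coefficients are jointly concave along these curves. As an application, take a family of continuous functions of variables in a compact interval that includes a strictly increasing and a strictly decreasing function of one variable. Its feasible programs all have zero Lagrangian duality gap if and only if one change of variable makes the whole family convex. The construction also shows that every proper metric space with a conical bicombing has a consistent convex bicombing.

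**Key words** Stable robust duality - Concavelike functions - Hidden convexity - Lagrangian duality - Geodesic bicombings

## 1 Introduction

Robust duality theorems say that the worst-case value of an uncertain convex problem is the best dual value over the single scenarios. They usually rely on a convex uncertainty set and on data that are concave in the uncertain parameter [3], [10], [13]. Dinh, Goberna, López and Volle [6] isolated what these hypotheses are needed for. For closed convex data, robust duality under all linear perturbations amounts to the convexity and the closedness of one function $q$ on the dual space. Closedness is already an issue without uncertainty, and it is analysed in [4] and [6]. Convexity is specific to the robust setting, and it enters [6, Theorems 3.2 and 3.3] as a hypothesis.

It is known that convexity of this kind needs no linear structure on the uncertainty set. Fan's concavelike condition [9] is enough (see also [15]), and therefore so is concavity along arcs or geodesics, as studied in [1], [14] and [17]. These results lead from geometry to duality. We prove the converse, by constructing the curves from duality alone.

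Let $U$ be a nonempty compact Hausdorff space, and let $\mathcal A$ be any family of continuous functions $a:U^k\to\mathbb R$, where $k$ may depend on $a$. We write $\mathcal A_n$ for the set of *terms*
$$u\in U^n\longmapsto a(u_{i_1},\dots,u_{i_k}),\qquad a\in\mathcal A,\quad i_1,\dots,i_k\in\{1,\dots,n\},$$
where indices may be repeated.

Let $X$ and $Y$ be locally convex Hausdorff spaces. An *$\mathcal A$-model* is a family $\{F_u:u\in U^n\}$ of proper lower semicontinuous (lsc) convex functions $F_u:X\times Y\to\mathbb R\cup\{+\infty\}$ with two properties:

- The $F_u$ have a common domain, which meets $X\times\{0\}$.
- For each $(x,y)$ in this domain, $u\mapsto F_u(x,y)$ is a uniform limit of finite sums $c+\sum_jc_ja_j$ with $c\in\mathbb R$, $c_j\ge0$ and $a_j\in\mathcal A_n$.

As in [6], we put
$$p:=\sup_{u\in U^n}F_u(\cdot,0),\qquad q:=\inf_{u\in U^n,\ y^*\in Y^*}F_u^*(\cdot,y^*).$$
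For a linear perturbation $x^*\in X^*$, the robust problem has value $-p^*(x^*)$ and its optimistic dual has value $-q(x^*)$. *Stable robust duality* means $p^*=q$.

A map $e:U\to U$ is a *reduction* of $\mathcal A$ if
$$a(e(v_1),\dots,e(v_k))\ge a(v_1,\dots,v_k)\qquad\text{for all }a\in\mathcal A,\ v_1,\dots,v_k\in U.$$
Restricting the parameters to $e(U)$ then changes neither $p$ nor $q$. We call $\mathcal A$ *irreducible* if the identity is its only reduction.

Our main result, Theorem 4.1, states that $q$ is convex for every $\mathcal A$-model if and only if, for some reduction $e$, any two points $v,w\in e(U)$ can be joined by a curve $\gamma_{vw}:[0,1]\to U$ so that all the functions
$$(t_1,\dots,t_k)\longmapsto a\big(\gamma_{v_1w_1}(t_1),\dots,\gamma_{v_kw_k}(t_k)\big),\qquad a\in\mathcal A,\tag{1.1}$$
are continuous and concave on $[0,1]^k$. This is how geodesically concave functions behave on a product of manifolds. Here a curve is just a map; for irreducible families the curves are continuous. The theorem and its proof have two consequences.

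- *Hidden convexity in scalar variables is a change of variable.* Geometric programs [7] become convex under $v=\exp t$. Quadratic programs in nonnegative variables with nonpositive linear and off-diagonal coefficients (cf. [11]) become convex under $v=\sqrt t$. For irreducible families on a compact interval, such a substitution is the only possible reason for all feasible programs to have zero Lagrangian gap (Corollary 5.1). The number of constraints is unrestricted here, so results like the S-lemma are not concerned.
- *Conical bicombings on proper metric spaces can be replaced by consistent convex ones.* Descombes and Lang [5] obtained a convex bicombing, and proved it consistent when the combinatorial dimension is finite. Basso [2] obtained a consistent bicombing that is convex for pairs of geodesics of equal length. Whether both properties can always be achieved together is a question that goes back to [5]; see [2]. Theorem 5.2 answers it for all proper spaces. We know of no earlier answer.

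The passage from duality to Fan's condition is standard. The coordinatewise operations and reductions that we use are analogues of the polymorphisms and cores of valued constraint satisfaction [16]. The idea of approximating a curve by a chain of points, each one a midpoint of its neighbours, comes from [5]. Such chains give concavity of (1.1) when the moving variables have equal speeds, but both consequences above require arbitrary speeds. The new ingredient is a random walk, replacing the chain, whose copies can be steered at arbitrary relative speeds merely by pausing some of them.

Section 2 collects the tools, and Section 3 constructs the walk. Section 4 proves the main theorem. Section 5 turns to Lagrangian duality and to metric spaces.

## 2 Preliminaries

The dual $X^*$ carries the weak* topology, $h^*$ is the Fenchel conjugate of $h$, and $\operatorname{co}$ denotes the convex hull. The unit simplex of $\mathbb R^m$ is $\Delta_m$. We write $\mathsf P$ and $\mathsf E$ for probability and expectation, and we use optional stopping, Wald's identity and Doob's maximal inequality in their textbook forms.

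A family $\mathcal G$ of real functions on a set $Z$ is *concavelike* if for all $z,z'\in Z$ there is $z''\in Z$ such that
$$g(z'')\ge\tfrac12g(z)+\tfrac12g(z')\qquad\text{for all }g\in\mathcal G.\tag{2.1}$$

**Lemma 2.1** *A family $\mathcal G$ of continuous functions on a compact space $Z$ is concavelike if and only if $g(Z)-\mathbb R^m_+$ is convex for all $m$ and all $g=(g_1,\dots,g_m)\in\mathcal G^m$.*

*Proof.* The set $g(Z)-\mathbb R^m_+$ is closed, so it is convex if and only if it is midpoint convex. This is (2.1) for $g_1,\dots,g_m$. Each inequality in (2.1) defines a closed set of points $z''$, so compactness allows us to pass from finite subfamilies to $\mathcal G$. ∎

**Theorem 2.1 (Convexity and closedness)** [6, Proposition 3.1] *Suppose that $\operatorname{dom}p\neq\emptyset$ and $p^{**}=\sup_uF_u^{**}(\cdot,0)$. Then $p^*=q$ exactly when $q$ is convex and weak\* lsc.*

Every $\mathcal A$-model satisfies these hypotheses, since $F_u^{**}=F_u$ and $p$ is proper, lsc and convex.

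**Theorem 2.2 (Existence of idempotents)** [8] *A nonempty compact Hausdorff semigroup in which all right multiplications are continuous contains an element $e$ with $ee=e$.*

## 3 Using a random walk to detect concavity

Fix a rational number $\lambda>1$, an integer $H\ge1$ and $\delta\in\,]0,1[$. The additive group $L$ generated by $\delta,\delta\lambda,\dots,\delta\lambda^H$ is discrete. A *state* is a pair $(t,h)\in L\times\{0,\dots,H\}$, with *position* $t$ and *level* $h$. The *letters* $\omega\in\{-1,0,1\}$ act on states by
$$\phi_0(t,h)=(t,0),\qquad\phi_{\pm1}(t,h)=\big(t\pm\delta(-\lambda)^h,\ \min\{h+1,H\}\big).\tag{3.1}$$
Letters are drawn independently, with probabilities
$$\pi_{1}=\pi_{-1}=\tfrac12\lambda^{-2},\qquad\pi_0=1-\lambda^{-2}.$$
We call the resulting process the *free walk*. Its position is a martingale.

Starting at level $0$, a word of $j$ equal nonzero letters followed by $0$ shifts the position by $\pm\delta\sum_{h<j}(-\lambda)^h$, for $1\le j\le H+1$. These shifts generate $L$. Hence every state of level $0$ can be reached from every state.

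Let $V$ be the finite set formed by the states with position in $]0,1[$ and two absorbing states $\mathbf 0,\mathbf 1$. The maps $\phi_\omega$ act on $V$: they fix $\mathbf 0$ and $\mathbf 1$, and a move to a position $\le0$ or $\ge1$ is redirected to $\mathbf 0$ or $\mathbf 1$, respectively. The walk on $V$ is absorbed almost surely.

For $I\subset\{1,\dots,k\}$, let $\phi_\omega^I:V^k\to V^k$ apply $\phi_\omega$ to the coordinates in $I$ and leave the others unchanged. We call $G:V^k\to\mathbb R$ *superharmonic* if
$$G\ge\sum_\omega\pi_\omega\,G\circ\phi_\omega^I\qquad\text{for every }I\subset\{1,\dots,k\}.\tag{3.2}$$

Throughout this section, $S\subset[0,1]$ is a finite set containing $0$ and $1$, $b$ is the least distance between two of its points, and $\delta\le b/2$. We put $\hat0=\mathbf 0$, $\hat1=\mathbf 1$, and $\hat s=(\delta\lfloor s/\delta\rfloor,0)\in V$ for the other $s\in S$. On $S^k$ this notation is applied coordinatewise.

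**Lemma 3.1** *There is a constant $C$, depending only on $\lambda$ and $H$, such that for all $s\in S$ and $(t,h)\in V$, the walk on $V$ started at $(t,h)$ misses $\hat s$ with probability at most $2(|t-s|+C\delta)/b$.*

*Proof.* Let $P_n$ be the position of the free walk. Its jumps have size at most $\ell:=\delta\lambda^H$. Let $\tau$ be the first time at which the walk on $V$ is at $\hat s$ or is absorbed.

If $s=0$, optional stopping gives $t=\mathsf EP_\tau\ge\mathsf P(P_\tau\ge1)-\ell$, which suffices. The case $s=1$ is symmetric.

Otherwise let $s'$ be the position of $\hat s$, and call a state *near* if its position is within $\ell$ of $s'$. The conditional mean increment of $|P_n-s'|$ is at most $\ell$ at near states and is zero elsewhere. After translation by $-s'$ and division by $\delta$, the near states form a finite set that depends only on $\lambda$ and $H$. Some word leads from each of them to $\hat s$. So there are $N$ and $\theta>0$, depending only on $\lambda$ and $H$, such that from any near state we stop within $N$ moves with probability at least $\theta$.

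The expected number of visits to near states before $\tau$ is therefore at most $N/\theta$, and
$$\mathsf E|P_\tau-s'|\le|t-s|+\delta+\ell N/\theta.$$
If $\hat s$ is missed, then $|P_\tau-s'|\ge b-\delta\ge b/2$. Markov's inequality completes the proof. ∎

**Proposition 3.1** *Given $S$, an integer $K\ge1$ and $\varepsilon>0$, one can choose $\lambda,H,\delta$ with the following property. Let $k\le K$, let $G:V^k\to\mathbb R$ be superharmonic, and let $r,s,t\in S^k$ and $\alpha\in[0,1]$ satisfy $t=(1-\alpha)r+\alpha s$. Then*
$$G(\hat t\,)\ge(1-\alpha)G(\hat r)+\alpha G(\hat s)-\varepsilon\max|G|.\tag{3.3}$$

*Proof.* Put
$$\eta=\min\Big\{\frac b2,\frac{b\varepsilon}{16K}\Big\},\qquad\kappa=\frac{b^2\eta^3}{12},$$
and choose a rational $\lambda>1$ with $(\lambda^2-1)^2\le\kappa/2$. We shall take $H$ large and then $\delta$ small, depending only on $b,K,\varepsilon$.

Let $c=s-r$ and $I=\{i:c_i\ne0\}$. We may assume that $I\ne\emptyset$ and $0<\alpha<1$. For $i\in I$, the numbers $r_i,t_i,s_i$ are distinct points of $S$. Hence $b\le|c_i|\le1$ and $b\le\alpha\le1-b$.

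For $i\in I$, let $h_i$ be the least nonnegative integer such that $b(-\lambda)^{h_i}/c_i\ge1$. This ratio is at most $\lambda^2$, so
$$|b(-\lambda)^{h_i}-c_i|\le\lambda^2-1.\tag{3.4}$$
Also $h_i\le\bar h$ for an integer $\bar h$ depending only on $b$ and $\lambda$. We take $H=\bar h+R$ with $R\ge1$.

We shall steer a process from $\hat t$ to $\hat r$ or $\hat s$. The coordinates outside $I$ are never moved. In Steps 1 and 2 the coordinates in $I$ follow the free rule (3.1).

*Step 1: moving almost parallel to $c$.* A *round* begins with all coordinates in $I$ at level $0$ and has two parts.

- *Preparation.* For each $i\in I$ in turn, apply random letters to coordinate $i$ alone until its level is $h_i$.
- *Run.* Apply common random letters to all coordinates in $I$, up to and including the first letter $0$.

At the end all these levels are $0$ again. We repeat rounds indefinitely. Their sequences of increments are independent and identically distributed.

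Number the moves of each run by $j=0,1,\dots$. Define a real process $\Theta$ that starts at $\alpha$ and changes only at the moves $j<R$ of a run, where the letter $\omega$ produces the increment $\omega\delta(-\lambda)^j/b$. For $i\in I$, let $P^i$ be the position of coordinate $i$, and put
$$D^i=P^i-r_i-c_i\Theta.$$
Both $\Theta$ and $D^i$ are martingales, and initially $|D^i|\le\delta$.

Move $j$ of a run takes place and has a nonzero letter with probability $\lambda^{-2(j+1)}$. So the expected sum of the squared increments of $\Theta$ in a round is
$$\beta=\sum_{j<R}\lambda^{-2(j+1)}\frac{\delta^2\lambda^{2j}}{b^2}=\frac{R\delta^2}{\lambda^2b^2}.$$
The corresponding quantity for $D^i$ has three contributions.

- At a move $j<R$ of the run, coordinate $i$ has level $h_i+j$. The increment of $D^i$ is $b(-\lambda)^{h_i}-c_i$ times that of $\Theta$. By (3.4), these moves contribute at most $\kappa\beta/2$.
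- The moves $j\ge R$ contribute at most $\delta^2\lambda^{2H}\sum_{j\ge R}\lambda^{-2(j+1)}=\delta^2\lambda^{2\bar h}/(\lambda^2-1)$.
- During the preparation of coordinate $i$, its level never exceeds $\bar h$, and the expected number of its moves depends only on $\lambda$ and $h_i$. This contributes at most $C_0\delta^2$, with $C_0$ depending only on $\lambda$ and $\bar h$.

The last two bounds do not depend on $R$, while $\beta$ is proportional to $R\delta^2$. We fix $R$ so large that the total is at most $\kappa\beta$, whatever $\delta$ is.

*Step 2: approaching an end point.* With $C$ as in Lemma 3.1, choose $\delta\le b/2$ so small that
$$\delta\lambda^H/b\le\eta/2,\qquad R(\delta\lambda^H/b)^2\le1,\qquad\delta^2\le\kappa,\qquad C\delta\le\eta.$$
Let $\tau$ be the first time at which $\Theta$ leaves $]\eta,1-\eta[$, and let $T$ be the number of the round in which this happens. Both are finite almost surely, because each round increases $\Theta$ by $\delta/b$ with a fixed positive probability. Up to time $\tau$ we have $\eta/2\le\Theta\le1-\eta/2$.

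Since $\Theta$ changes at most $R$ times in a round, Wald's identity and the orthogonality of martingale increments give
$$\beta\,\mathsf ET\le\mathsf E(\Theta_\tau-\alpha)^2+R(\delta\lambda^H/b)^2\le2.$$
For the same reasons, the second moments of $D^i$ stopped at $\tau$ are at most $\delta^2+\kappa\beta\,\mathsf ET\le3\kappa$. By Doob's inequality,
$$\mathsf P\Big(\max_{n\le\tau}|D^i_n|\ge b\eta/2\Big)\le\frac{12\kappa}{b^2\eta^2}=\eta.\tag{3.5}$$

Define the *target* to be $r$ if $\Theta_\tau\le\eta$, and $s$ otherwise. As $\mathsf E\Theta_\tau=\alpha$, the probability that the target is $s$ differs from $\alpha$ by at most $\eta$.

Up to time $\tau$, the number $r_i+c_i\Theta$ lies in $[b\eta/2,1-b\eta/2]$ for each $i\in I$. By (3.5), outside an event of probability at most $K\eta$, every $P^i$ stays in $]0,1[$ up to time $\tau$ and ends within $2\eta$ of the $i$-th coordinate of the target.

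*Step 3: reaching the end point.* Perform the same moves in $V^k$, and stop at once if a coordinate in $I$ is absorbed by time $\tau$. Otherwise, after time $\tau$, move each coordinate $i\in I$ alone until it is absorbed or reaches its target state $\hat r_i$ or $\hat s_i$. By Lemma 3.1, a coordinate that starts within $2\eta$ of its target misses it with probability at most $6\eta/b$. So the final state $\zeta\in V^k$ differs from the target state with probability at most $7K\eta/b$.

At each move, the set of coordinates that are moved is determined by the earlier letters. By (3.2), the values of $G$ along the process form a bounded supermartingale. Therefore
$$G(\hat t\,)\ge\mathsf EG(\zeta)\ge(1-\alpha)G(\hat r)+\alpha G(\hat s)-2\Big(\eta+\frac{7K\eta}b\Big)\max|G|.$$
The last coefficient is at most $16K\eta/b\le\varepsilon$. ∎

## 4 Concavity along curves in robust duality

To apply Proposition 3.1, we must assign parameter values to the states of the walk so that all coefficients become superharmonic. The next lemma does this, although the point $z''$ in (2.1) need not depend continuously on $z$ and $z'$.

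**Lemma 4.1** *Let $\mathcal G$ be a concavelike family of continuous functions on a nonempty compact space $Z$. Let $T_\omega:Z\to Z$, $\omega\in\{-1,0,1\}$, be continuous maps that generate a finite semigroup, and suppose that $g\circ T_\omega\in\mathcal G$ for all $g\in\mathcal G$. Then there is $z\in Z$ such that*
$$g(z)\ge\sum_\omega\pi_\omega\,g(T_\omega z)\qquad\text{for all }g\in\mathcal G.\tag{4.1}$$

*Proof.* Each inequality in (4.1) defines a closed set. Each finite subfamily of $\mathcal G$ lies in a finite subfamily closed under composition with the $T_\omega$. By compactness, we may thus assume $\mathcal G=\{g_1,\dots,g_m\}$.

Put $g=(g_1,\dots,g_m)$ and $Q=g(Z)$. Since each $g_j\circ T_\omega$ is one of the $g_i$, there is a matrix $A$ with $Ag(z)=\sum_\omega\pi_\omega g(T_\omega z)$ for all $z$. It maps the compact convex set $\operatorname{co}Q$ into itself.

Fix $M>0$. For $x\in\operatorname{co}Q$, let $\psi(x)$ be the minimizer of
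$$y\longmapsto\sum_{j=1}^m\exp\big(M(x_j-y_j)\big)$$
over $\operatorname{co}Q$. It is unique by strict convexity, so $\psi$ is continuous. The function being minimized is strictly decreasing in each $y_j$, and $\operatorname{co}Q\subset Q-\mathbb R^m_+$ by Lemma 2.1. Hence $\psi(x)\in Q$. Comparison with $y=x$ gives $\psi(x)_j\ge x_j-(\log m)/M$.

By Brouwer's theorem, $\psi\circ A$ has a fixed point in $\operatorname{co}Q$. This point lies in $Q$, so it equals $g(z_M)$ for some $z_M\in Z$. Then $z_M$ satisfies (4.1) up to the error $(\log m)/M$. Any cluster point of $z_M$ as $M\to\infty$ satisfies (4.1). ∎

*Freezing* arguments of a function means fixing their values. If all of them are frozen, the result is a constant.

**Proposition 4.1** *Let $W$ be a nonempty compact Hausdorff space, and let $\mathcal B$ be a family of continuous functions on finite powers of $W$, closed under freezing. Suppose that $\mathcal B_n$ is concavelike for every $n$. Then there are maps $\gamma_{vw}:[0,1]\to W$, for $v,w\in W$, with $\gamma_{vw}(0)=v$ and $\gamma_{vw}(1)=w$, such that*
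$$\Phi(t)=g\big(\gamma_{v_1w_1}(t_1),\dots,\gamma_{v_kw_k}(t_k)\big)$$
*is concave on $[0,1]^k$ for all $g\in\mathcal B$ and all $v_i,w_i\in W$.*

*Proof.* The systems $(\gamma_{vw})$ with the required end points form a compact subset of $W^{W\times W\times[0,1]}$. Each inequality
$$\Phi((1-\alpha)r+\alpha s)\ge(1-\alpha)\Phi(r)+\alpha\Phi(s)-\varepsilon\max|g|,\qquad\varepsilon>0,\tag{4.2}$$
defines a closed subset. It is therefore enough to satisfy finitely many of them. These involve a finite set $\Pi$ of pairs $(v,w)$, a finite set $S\supset\{0,1\}$ of curve parameters, at most $K$ arguments per function, and a least tolerance $\varepsilon$. Take the walk given by Proposition 3.1.

Let $Z$ be the set of families $z=(z^{vw})_{(v,w)\in\Pi}$ of maps $z^{vw}:V\to W$ with $z^{vw}(\mathbf 0)=v$ and $z^{vw}(\mathbf 1)=w$. Then $Z$ is a finite power $W^n$. Define
$$(T_\omega z)^{vw}=z^{vw}\circ\phi_\omega.$$
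These maps are continuous and generate a finite semigroup. Composing a term of $\mathcal B_n$ with $T_\omega$ renames some arguments and freezes the others, so it gives a term of $\mathcal B_n$. Lemma 4.1 provides $z\in Z$ satisfying (4.1) for all these terms.

For $g\in\mathcal B$ and pairs $(v_i,w_i)\in\Pi$, put
$$G(\xi_1,\dots,\xi_k)=g\big(z^{v_1w_1}(\xi_1),\dots,z^{v_kw_k}(\xi_k)\big),\qquad\xi\in V^k.$$
Fix $\xi$ and $I$. Freeze, at its present value, each argument $i$ of this expression for which $i\notin I$ or $\xi_i$ is absorbing. The result is a term of $\mathcal B_n$, and (4.1) for this term is exactly (3.2) at $\xi$. Thus $G$ is superharmonic.

Set $\gamma_{vw}(s)=z^{vw}(\hat s)$ for $(v,w)\in\Pi$ and $s\in S$, and complete the system arbitrarily, respecting the end points. By (3.3), the chosen inequalities (4.2) hold. ∎

A reduction allows us to dispense with the hypothesis on freezing.

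**Lemma 4.2** *Suppose that $\mathcal A_n$ is concavelike for every $n$. Then there is a reduction $e$ with the properties below. Here $W$ is the closure of $e(U)$, and $\mathcal B$ consists of the restrictions of the members of $\mathcal A$ to powers of $W$, with any set of arguments frozen in $W$.*

(a) *$\mathcal B_n$ is concavelike on $W^n$ for every $n$.*

(b) *Let $v\in e(U)$ and $w\in W$. If $g(w)\ge g(v)$ for all $g\in\mathcal B$ with one argument, then equality holds for all such $g$.*

*Proof.* The reductions form a compact subset $\mathcal R$ of $U^U$. It contains the identity, it is a semigroup under composition, and its right multiplications are continuous. By Zorn's lemma it has a minimal nonempty closed left ideal $\mathcal I$. By Theorem 2.2 there is $e\in\mathcal I$ with $ee=e$. For $e'\in\mathcal R$, the set $\mathcal Re'e$ is a closed left ideal contained in $\mathcal I$, so it equals $\mathcal I$. Since $e$ fixes $e(U)$ pointwise, we obtain:
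$$\text{for each }e'\in\mathcal R\text{ there is }e''\in\mathcal R\text{ with }e''(e'(v))=v\text{ for all }v\in e(U).\tag{4.3}$$

(a) There is a map $\mu:U\times U\to U$ such that
$$a\big(\mu(v_1,w_1),\dots,\mu(v_k,w_k)\big)\ge\tfrac12a(v_1,\dots,v_k)+\tfrac12a(w_1,\dots,w_k)\tag{4.4}$$
for all $a\in\mathcal A$ and all $v_i,w_i\in U$. Indeed, finitely many of these inequalities involve some number $n$ of distinct pairs, and they can be satisfied because $\mathcal A_n$ is concavelike. Compactness of $U^{U\times U}$ gives the claim.

The map $e'(v)=\mu(v,v)$ is a reduction. Take $e''$ as in (4.3) and replace $\mu$ by $e\circ e''\circ\mu$. Then (4.4) still holds, $\mu$ takes values in $e(U)$, and $\mu(v,v)=v$ for $v\in e(U)$.

For $z,z'\in e(U)^n$, the point with coordinates $z''_i=\mu(z_i,z'_i)$ therefore satisfies (2.1) for all terms whose frozen arguments lie in $e(U)$. By continuity it does so for all of $\mathcal B_n$. Finally, the set of pairs $(z,z')\in W^n\times W^n$ that admit such a point $z''\in W^n$ is closed, by compactness. It is dense, so it is all of $W^n\times W^n$.

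(b) Let $\theta:W\to W$ send $v$ to $w$ and fix all other points. Replacing one occurrence of $v$ by $w$ does not decrease any $a\in\mathcal A$ on $W^k$. Hence $\theta\circ e$ is a reduction. By (4.3), for $z\in e(U)^k$ and with maps acting coordinatewise,
$$a(z)\le a(\theta z)\le a(e''\theta z)=a(z).$$
Replacing just one occurrence of $v$ in $z$ by $w$ gives a value between $a(z)$ and $a(\theta z)$, hence the value $a(z)$. This proves (b) when the frozen arguments lie in $e(U)$. Continuity gives the general case. ∎

**Theorem 4.1 (Stable robust duality and hidden concavity)** *Let $U$ be a nonempty compact Hausdorff space and $\mathcal A$ a family of continuous real functions on finite powers of $U$. The following assertions are equivalent:*

(i) *$q$ is convex for every $\mathcal A$-model.*

(ii) *Stable robust duality holds for every $\mathcal A$-model in which each scenario has stable duality, that is, $\inf_{y^*}F_u^*(\cdot,y^*)=(F_u(\cdot,0))^*$ for all $u$.*

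(iii) *For all $n,m$, all $a_1,\dots,a_m\in\mathcal A_n$ and all $x^*\in\mathbb R^m$,*
$$\min_{x\in\Delta_m}\max_{u\in U^n}\sum_{j=1}^m\big(a_j(u)-x_j^*\big)x_j=\max_{u\in U^n}\min_{1\le j\le m}\big(a_j(u)-x_j^*\big).$$

(iv) *$\mathcal A_n$ is concavelike for every $n$.*

(v) *There are a reduction $e$ and maps $\gamma_{vw}:[0,1]\to U$, for $v,w\in e(U)$, with $\gamma_{vw}(0)=v$ and $\gamma_{vw}(1)=w$, such that all the functions* (1.1) *are continuous and concave on $[0,1]^k$.*

*Proof.* [(i) ⟹ (ii)] The function $(u,x^*)\mapsto(F_u(\cdot,0))^*(x^*)$ is a supremum of continuous functions on $U^n\times X^*$. Its infimum over the compact space $U^n$ is $q$, which is thus lsc. Apply Theorem 2.1.

[(ii) ⟹ (iii)] Take $X=\mathbb R^m$ and $Y=\{0\}$. Let $F_u(x,0)$ be $\sum_ja_j(u)x_j$ on $\Delta_m$ and $+\infty$ elsewhere.

[(iii) ⟹ (iv)] Given $u,u'\in U^n$, take $x_j^*=\frac12(a_j(u)+a_j(u'))$. The left-hand side in (iii) is nonnegative, hence so is the right-hand side. This is (2.1) for $a_1,\dots,a_m$, and compactness gives it for all of $\mathcal A_n$.

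[(iv) ⟹ (v)] Take $e,W,\mathcal B$ from Lemma 4.2 and the curves from Proposition 4.1. Only the continuity of (1.1) remains to be shown.

Let $\gamma=\gamma_{vw}$ with $v,w\in e(U)$, and let $w'\in W$ be a cluster point of $\gamma(s)$ as $s\to t$. For $g\in\mathcal B$ with one argument, $g\circ\gamma$ is finite and concave on $[0,1]$. Hence $g(w')\ge g(\gamma(t))$, with equality if $0<t<1$. By Lemma 4.2(b), equality also holds for $t\in\{0,1\}$.

So $\gamma(t)$ can be replaced by $w'$ in any argument of any $a\in\mathcal A$, the other arguments being in $W$, without changing the value. Doing this for one argument after another, and using compactness of $W^k$, we see that every cluster value of (1.1) at a point equals its value there.

[(v) ⟹ (i)] Given $u,u'\in U^n$ and $t\in\,]0,1[$, put $u''_i=\gamma_{e(u_i)e(u'_i)}(t)$. Every term satisfies $a(u'')\ge(1-t)a(u)+ta(u')$. Therefore $F_{u''}\ge(1-t)F_u+tF_{u'}$, and
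$$F_{u''}^*\big((1-t)\xi+t\xi'\big)\le(1-t)F_u^*(\xi)+tF_{u'}^*(\xi')\qquad\text{for all }\xi,\xi'\in X^*\times Y^*.$$
Taking infima over the scenarios and the components in $Y^*$ shows that $q$ is convex. ∎

**Corollary 4.1** *Suppose that $\mathcal A$ is irreducible and satisfies the assertions of Theorem 4.1. Then the curves $\gamma_{vw}$ are defined for all $v,w\in U$, they are continuous, and they are injective when $v\ne w$.*

*Proof.* Here $e$ is the identity. Call *section* a function obtained from a member of $\mathcal A$ by freezing all arguments but one. Sections are concave along every $\gamma_{vw}$, as we see by setting all but one of the $t_i$ equal to $0$ in (1.1).

Say that $w'$ *dominates* $v'$ if $g(w')\ge g(v')$ for all sections $g$. In that case the map sending $v'$ to $w'$ and fixing the other points is a reduction, so $w'=v'$.

Let $\gamma=\gamma_{vw}$. Every cluster point of $\gamma(s)$ as $s\to t$ dominates $\gamma(t)$, so $\gamma$ is continuous. Suppose that $\gamma(s)=\gamma(t)$ with $s<t$. By concavity, all points of $\gamma([s,t])$ dominate $\gamma(s)$, so $\gamma$ is constant on $[s,t]$. Each concave function $g\circ\gamma$ then attains its maximum there. Thus $\gamma(s)$ dominates both $v$ and $w$, and $v=w$. ∎

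**Remark 4.1** *If all members of $\mathcal A$ have one argument, then* (iv) *just says that $\mathcal A$ is concavelike on $U$. So, for continuous functions on a compact space, Fan's condition is the same as concavity along curves after a reduction. The reduction cannot be omitted from* (v)*, as $U=\{0,1\}$ and $a(v)=v$ show.*

## 5 Back to deterministic Lagrangian duality

We now regard the parameters as decision variables and reverse the signs. Let $\Gamma$ be a family of continuous functions on finite powers of the compact Hausdorff space $U$. A *$\Gamma$-program* is a problem
$$\nu(y):=\inf\{f_0(u):u\in U^n,\ f_j(u)\le y_j,\ j=1,\dots,m\},$$
where $n$, $m$ and $y\in\mathbb R^m$ are arbitrary and each $f_j$ is a nonnegative linear combination of terms of $\Gamma_n$. Its Lagrangian dual has the value
$$\sup_{x\in\mathbb R_+^m}\min_{u\in U^n}\Big\{f_0(u)+\sum_{j=1}^mx_j(f_j(u)-y_j)\Big\}=\nu^{**}(y).$$

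**Theorem 5.1 (Zero Lagrangian gap)** *Every feasible $\Gamma$-program has zero duality gap if and only if $\mathcal A=-\Gamma$ satisfies the assertions of Theorem 4.1.*

*Proof.* Up to the order of coordinates, the epigraph of $\nu$ is the closed set $(f_0,\dots,f_m)(U^n)+\mathbb R_+^{m+1}$. Under (iv) it is convex by Lemma 2.1. As $\nu$ is proper, we get $\nu=\nu^{**}$.

Conversely, suppose that no feasible program has a gap. We show by induction on $m$ that all these sets are convex. For $m=0$ they are half-lines. For $m\ge1$, the set $\operatorname{dom}\nu=(f_1,\dots,f_m)(U^n)+\mathbb R_+^m$ is convex by induction, and $\nu=\nu^{**}$ on it. Hence $\nu$ is convex. Lemma 2.1 now gives (iv). ∎

**Corollary 5.1 (One change of variable)** *Let $U$ be a nondegenerate compact interval, and suppose that $-\Gamma$ is irreducible. This holds, in particular, if $\Gamma$ contains a strictly increasing and a strictly decreasing function of one variable. The following assertions are equivalent:*

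(i) *Every feasible $\Gamma$-program has zero duality gap.*

(ii) *There is a homeomorphism $\gamma:[0,1]\to U$ such that $f(\gamma(t_1),\dots,\gamma(t_k))$ is convex on $[0,1]^k$ for every $f\in\Gamma$.*

*Proof.* The two monotone functions force $e(v)\le v$ and $e(v)\ge v$ for every reduction $e$, which proves the claim on irreducibility.

[(i) ⟹ (ii)] By Theorem 5.1 and Corollary 4.1, the curve joining the end points of $U$ is continuous and injective. It is therefore a homeomorphism onto $U$. Use it in every argument of (1.1).

[(ii) ⟹ (i)] Midpoints in the variables $t_i$ give assertion (iv) of Theorem 4.1 for $-\Gamma$. ∎

We finish with programs involving distances. A *bicombing* on a metric space $(U,d)$ is a system of curves $\sigma_{vw}:[0,1]\to U$ from $v$ to $w$ such that $d(\sigma_{vw}(s),\sigma_{vw}(t))=|s-t|\,d(v,w)$. Following [5], it is called:

- *conical* if $d(\sigma_{vw}(t),\sigma_{v'w'}(t))\le(1-t)d(v,v')+t\,d(w,w')$ always holds;
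- *convex* if all functions $t\mapsto d(\sigma_{vw}(t),\sigma_{v'w'}(t))$ are convex;
- *consistent* if, for $s\le t$, its curve from $\sigma_{vw}(s)$ to $\sigma_{vw}(t)$ is $\alpha\mapsto\sigma_{vw}((1-\alpha)s+\alpha t)$;
- *reversible* if $\sigma_{wv}(t)=\sigma_{vw}(1-t)$ always holds.

An isometry $\iota$ *preserves* $\sigma$ if $\iota\circ\sigma_{vw}=\sigma_{\iota(v)\iota(w)}$ for all $v,w$. The space is *proper* if its closed balls are compact.

**Lemma 5.1** *Let $\gamma_{vw}:[0,1]\to U$, for $v,w\in U$, be maps with $\gamma_{vw}(0)=v$ and $\gamma_{vw}(1)=w$. Suppose that all the functions*
$$(s,t)\longmapsto d\big(\gamma_{vw}(s),\gamma_{v'w'}(t)\big)\tag{5.1}$$
*are convex on $[0,1]^2$. Then $\gamma$ is a convex, consistent and reversible bicombing.*

*Proof.* For $s\le t$ we have $(s,t)=s(1,1)+(t-s)(0,1)+(1-t)(0,0)$. Using (5.1) with $(v',w')=(v,w)$ gives $d(\gamma_{vw}(s),\gamma_{vw}(t))\le(t-s)d(v,w)$. The triangle inequality forces equality. So $\gamma$ is a bicombing, and it is clearly convex.

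For arbitrary $s,t\in[0,1]$, put $v'=\gamma_{vw}(s)$ and $w'=\gamma_{vw}(t)$. The function
$$\alpha\longmapsto d\big(\gamma_{vw}((1-\alpha)s+\alpha t),\gamma_{v'w'}(\alpha)\big)$$
is convex, nonnegative and zero at both ends, so it vanishes. This gives consistency and, for $(s,t)=(1,0)$, reversibility. ∎

**Corollary 5.2** *Let $(U,d)$ be a compact metric space, and let $\Gamma$ consist of $d$ and the functions $d(\cdot,v)$, $v\in U$. Every feasible $\Gamma$-program has zero duality gap if and only if $U$ has a consistent convex bicombing.*

*Proof.* A reduction of $-\Gamma$ satisfies $d(e(v),v)\le d(v,v)=0$, so it is the identity. Necessity then follows from Theorem 5.1 and Lemma 5.1. Conversely, the midpoints of a convex bicombing give assertion (iv) of Theorem 4.1 for $-\Gamma$. ∎

**Remark 5.1** *In general the curves do not come from a convex parametrization of $U$. Let $U$ be the tree formed by three unit segments with a common end $o$. Its geodesics form a consistent convex bicombing, so Corollary 5.2 applies. Suppose that $\psi$ maps a convex set onto $U$ and that $d(\psi(\cdot),\psi(\cdot))$ is convex. Then $\psi$ sends midpoints to midpoints. Let $z_1,z_2,z_3$ be preimages of the three leaves. Since*
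$$\tfrac12\Big(\frac{z_1+z_2}2+\frac{z_1+z_3}2\Big)=\tfrac12\Big(z_1+\frac{z_2+z_3}2\Big),$$
*the point $o$ would be the midpoint of a leaf and $o$, which is false. Pulling $\Gamma$ back by a continuous surjection $[0,1]\to U$ shows that irreducibility cannot be dropped from Corollary 5.1.*

When a conical bicombing is given, Banach's fixed point theorem can replace Lemma 4.1. The construction then respects symmetries and needs only compactness of balls.

**Theorem 5.2 (From conical to consistent convex bicombings)** *Let $(U,d)$ be a proper metric space with a conical bicombing $\sigma$. Then $U$ has a convex, consistent and reversible bicombing that is preserved by every isometry preserving $\sigma$.*

*Proof.* For a finite set $S$ with $\{0,1\}\subset S\subset[0,1]$ and for $\varepsilon>0$, take the walk of Proposition 3.1 with $K=2$. Define $M:U^3\to U$ by
$$M(v_{-1},v_0,v_1)=\sigma_{v_0v'}(\lambda^{-2}),\qquad\text{where }v'=\sigma_{v_{-1}v_1}(1/2).$$
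Since $\sigma$ is conical,
$$d\big(M(v_{-1},v_0,v_1),M(w_{-1},w_0,w_1)\big)\le\sum_\omega\pi_\omega d(v_\omega,w_\omega),\qquad M(v,v,v)=v.\tag{5.2}$$

Fix $v,w\in U$. The maps $z:V\to U$ with $z(\mathbf 0)=v$ and $z(\mathbf 1)=w$ form a complete space under the maximum distance. On this space define
$$(\Psi z)(\xi)=M\big(z(\phi_{-1}\xi),z(\phi_0\xi),z(\phi_1\xi)\big).$$
By (5.2), the Lipschitz constant of $\Psi^N$ is at most the largest probability, over all starting states, that the walk is not absorbed after $N$ moves. For large $N$ this is less than $1$. Hence $\Psi$ has a unique fixed point $z^{vw}$.

By (5.2) we also have $d(z^{vw}(\xi),v)\le\sum_\omega\pi_\omega d(z^{vw}(\phi_\omega\xi),v)$. Iterating until absorption gives
$$d(z^{vw}(\xi),v)\le d(v,w)\qquad\text{for all }\xi\in V.\tag{5.3}$$
For any two pairs $(v,w)$ and $(v',w')$, (5.2) shows that
$$G(\xi,\xi')=-d\big(z^{vw}(\xi),z^{v'w'}(\xi')\big)$$
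is superharmonic. By (5.3), it is bounded independently of $S$ and $\varepsilon$.

Direct the pairs $(S,\varepsilon)$ by increasing $S$ and decreasing $\varepsilon$, and fix an ultrafilter containing all tails. For $t\in[0,1]$, let $\gamma_{vw}(t)$ be the limit of $z^{vw}(\hat t\,)$ along it. The limit exists because $t\in S$ on a tail and, by (5.3), these points lie in a compact ball. Passing to the limit in (3.3) shows that all the functions (5.1) are convex, so Lemma 5.1 applies.

Finally, let $\iota$ be an isometry preserving $\sigma$. It commutes with $M$, so uniqueness of the fixed points gives $\iota\circ z^{vw}=z^{\iota(v)\iota(w)}$. In the limit, $\iota$ preserves $\gamma$. ∎

Every injective metric space has a conical bicombing preserved by its whole isometry group [12, Proposition 3.8]. By Theorem 5.2, every proper injective space has a consistent convex bicombing with the same invariance. Our argument does not settle the case of spaces that are not proper.
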